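\documentclass[aps,preprint]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\hT}{\hat T}
\begin{document}

\title{Universal Level Dynamics of Mean-Field Quantum Systems and a Sharp Criterion for Dyson's Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a large real symmetric or complex Hermitian Hamiltonian, made of an arbitrary bounded deterministic matrix and of mean-field disorder. The disorder has independent entries, with bounded rescaled moments and arbitrary variances of order $1/N$. For any finite family of deterministic perturbations in the same symmetry class, with bounded Hilbert--Schmidt norms and with the mean level shift removed, we find all limits of the joint level statistics at a bulk energy. They depend only on traces of products of scattering matrices. For a linear family of perturbations, the two-variable statistics are those of Dyson's Brownian motion, and hence of the Calogero--Sutherland model, if and only if the operator norms tend to zero. In that case the multiple-variable statistics agree as well if and only if successive increments are orthogonal in the level velocity metric.
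\end{abstract}
\maketitle

Simons and Altshuler found that the correlations between the spectra of a disordered quantum system at two values of an external parameter take a universal form. With Lee, they identified this form with a dynamical correlation function of the Calogero--Sutherland model \cite{SA}. Narayan and Shastry \cite{NS} proved the identification when the perturbation is a Gaussian random matrix, by showing that the average over the perturbation yields Dyson's Brownian motion \cite{Dyson}; see also Ref.~\cite{Been}. They used the example of a single level to show that the correspondence breaks down at three values of the parameter, and they left open whether the Gaussian assumption can be removed.

Fixed perturbations were later treated for invariant ensembles \cite{inv}. Using the nonlinear sigma model, Marchetti, Smolyarenko and Simons \cite{MSS} predicted that the correlations between two spectra are governed by scattering phase shifts, and reduce to the Simons--Altshuler form when $\tr V^4/(\tr V^2)^2\to0$. On the rigorous side, the statistics of one spectrum are known to be universal for very general mean-field matrices \cite{fixed,EKS}. For Wigner and deformed Wigner matrices, level velocities are Gaussian under suitable rank conditions \cite{vel}, and gaps become independent at separations far larger than those considered here \cite{quenched}. Eisley and Zhang \cite{EZ} have treated a real Wigner matrix perturbed by a small independent complex Wigner matrix, and indicate a multi-time extension.

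In this paper we prove universality of the joint statistics at any finite number of parameter values, with no average over the perturbation. The unperturbed system has an arbitrary deterministic part and an arbitrary mean-field variance profile, so that it need not be rotation invariant even in its first two moments. The perturbations need not commute and may have any rank. We then give necessary and sufficient conditions for the equivalence of Ref.~\cite{NS}, at two values of the parameter and at more than two.

Let $\cH_N$ be the space of real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) matrices. We write $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and trace norms, and $\langle X\rangle=N^{-1}\tr X$. Let $b_\mu$ be the orthonormal basis of $\cH_N$ formed by $E_{ii}$, $(E_{ij}+E_{ji})/\sqrt2$ and, for $\beta=2$, $i(E_{ij}-E_{ji})/\sqrt2$. The Hamiltonian is
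\begin{equation}
H=H_0+\sum_\mu h_\mu b_\mu,\qquad \|H_0\|\le C,\qquad \E h_\mu^2\ge\frac cN,\qquad \E|h_\mu|^k\le C_kN^{-k/2}\quad(k\ge1),
\label{model}
\end{equation}
where $H_0\in\cH_N$ is deterministic and the $h_\mu$ are independent, real and centered. Everything except the constants may depend on $N$. The mean Green function is described by the solution with $\im M(z)>0$ of
\begin{equation}
-M(z)^{-1}=z-H_0+\mathcal S[M(z)],\qquad \mathcal S[X]=\sum_\mu(\E h_\mu^2)\,b_\mu Xb_\mu,\qquad m(z)=\langle M(z)\rangle .
\label{mde}
\end{equation}
We work at an energy $E$ with $\im m(E+i0)\ge c$. After a shift and a rescaling we may assume that $E=0$ and $\im m=1$, where $M$ and $m$ without an argument denote the values at $z=i0$. The mean level spacing is then $\pi/N$.

A deterministic $V\in\cH_N$ is called \emph{admissible} if
\begin{equation}
\|V\|_2\le C,\qquad |\tr (V\im M)|\le C .
\end{equation}
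The second condition bounds the mean level shift. Any perturbation becomes admissible on subtracting a scalar and normalizing. The local spectrum is the point process $\Pi_N(V)=\sum_i\delta_{N\lambda_i(H+V)}$, with the vague topology.

Let $V_0=0$ and let $V_1,\dots,V_J$ be admissible. Put $G^a(z)=(H+V_a-z)^{-1}$, $G=G^0$, $L=N^{1/10}$, $w=iL/N$, and
\begin{equation}
Y=\im G(w),\qquad T_a=V_a\big(1+G(w)V_a\big)^{-1}=V_a-V_aG^a(w)V_a,\qquad \hT_a=Y^{1/2}T_aY^{1/2}.
\end{equation}
The resolvent identity gives
\begin{equation}
\hT_a-\hT_a^*=-2i\,\hT_a^*\hT_a,
\label{optical}
\end{equation}
so that $1-2i\hT_a$ is unitary; it is the scattering matrix of $V_a$. For a nonempty word $\mathfrak w$ in the $\hT_a$ and their adjoints, let $\tau_N(\mathfrak w)=\E_{\rm G}\tr\mathfrak w$. Here $\E_{\rm G}$ means that the $h_\mu$ are replaced by Gaussians of the same variances.

When these numbers have limits $\tau(\mathfrak w)$, they define infinite random matrices $\Xi_a$. Write $\hT_a=X_{2a-1}+iX_{2a}$ and $\Xi_a=Z_{2a-1}+iZ_{2a}$ with $X_l,Z_l$ self-adjoint, and real for $\beta=1$. The law of the $Z_l$ is fixed by
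\begin{equation}
\log\E\exp\sum_l\tr Q_lZ_l=\sum_{k\ge1}\frac{(2/\beta)^{k-1}}{k}\sum_{l_1,\dots,l_k}\tau(X_{l_1}\cdots X_{l_k})\tr(Q_{l_k}\cdots Q_{l_1})
\label{Xi}
\end{equation}
for small $Q_l\in\cH_K$, $K\ge1$. Its existence is shown below. For a single $Z$ these are the ergodic invariant laws of Pickrell and of Olshanski and Vershik \cite{OV}.

\medskip
\noindent\textbf{Theorem 1.} \emph{Let $H$ satisfy Eq.~(\ref{model}), with $\im m=1$, and let $V_1,\dots,V_J$ be admissible.}

\emph{(a) Each $\tau_N(\mathfrak w)$ is bounded in $N$. For words of length at least three it differs by $o(1)$ from the trace of the same word in the matrices $(\im M)^{1/2}V_a(1+MV_a)^{-1}(\im M)^{1/2}$.}

\emph{(b) Suppose that all $\tau_N(\mathfrak w)$ converge, as they do along a subsequence. Then $(\Pi_N(0),\Pi_N(V_1),\dots,\Pi_N(V_J))$ converges in law, and with all joint correlation measures, to a limit $(\Pi,\Pi_1,\dots,\Pi_J)$ that depends only on $\beta$ and $\tau$. Here $\Pi=\sum_i\delta_{d_i}$ is the bulk process of the Gaussian orthogonal or unitary ensemble with density $1/\pi$. The difference $\Pi_a-\Pi$ is the divisor, zeros minus poles, of}
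\begin{equation}
\xi_a(\zeta)=\lim_{y\to\infty}\lim_{K\to\infty}\det\Big[\delta_{ij}+\Big(\frac1{d_i-\zeta}-\frac1{d_i-iy}\Big)(\Xi_a)_{ij}\Big]_{i,j\le K}.
\label{xi}
\end{equation}
\emph{The limits are in probability, and the $\Xi_a$ are independent of $\Pi$.}
\medskip

We compare this limit with the stationary Dyson motion
\begin{equation}
dy_i=\sqrt{2/\beta}\,dB_i+\Big(\sum_{j\ne i}\frac1{y_i-y_j}-\frac{y_i}{2N}\Big)d\theta .
\label{dbm}
\end{equation}
The $y_i/N$ are the eigenvalues of the stationary Gaussian matrix process whose coordinates have covariance $(2/\beta N)e^{-|\theta-\theta'|/2N}$. With positions $y_i/\pi$ and time $\theta/\pi^2\beta$, Eq.~(\ref{dbm}) is the Fokker--Planck dynamics of Ref.~\cite{NS}, which gives the imaginary time ground state correlations of the Calogero model. We write $\mathcal D(\theta)$ for the large $N$ limit of $\sum_i\delta_{y_i(\theta)}$ at finitely many times; its existence will be part of the proof.

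For $x\in\mathbb R^J$ let $V(x)=\sum_ax_aV_a$, and let $\hT(x)$ be built from $V(x)$. Define
\begin{equation}
q_N(x)=\E_{\rm G}\tr\big[(YV(x))^2\big],\qquad \gamma_N(x)=\re\E_{\rm G}\tr\hT(x),\qquad \hat\Pi_N(x)=\Pi_N\big(V(x)-\gamma_N(x)/N\big).
\end{equation}

\medskip
\noindent\textbf{Theorem 2.} \emph{For $H$ and $V_a$ as in Theorem 1,}
\[
c\|V(x)\|_2^2-o(1)\le q_N(x)\le C\|V(x)\|_2^2+o(1).
\]
\emph{Suppose that the quadratic forms $q_N$ converge to $q$.}

\emph{(a) The pair $(\hat\Pi_N(x),\hat\Pi_N(x'))$ converges in law to $(\mathcal D(0),\mathcal D(q(x-x')))$ for all $x,x'$ if and only if $\max_a\|V_a\|\to0$.}

\emph{(b) Assume that $\max_a\|V_a\|\to0$. Given points $x^1,\dots,x^k$ and times $\theta_1,\dots,\theta_k$, the family $(\hat\Pi_N(x^j))_j$ converges in law. Its limit is $(\mathcal D(\theta_j))_j$ if and only if}
\begin{equation}
q(x^i-x^j)=|\theta_i-\theta_j|\qquad\text{\emph{for all }}i,j.
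\label{orth}
\end{equation}

For ordered times, Eq.~(\ref{orth}) says that the increments $x^{j+1}-x^j$ are $q$-orthogonal, with squared lengths $\theta_{j+1}-\theta_j$. Random perturbations independent of $H$ are covered by conditioning on them.

The proof of Theorem 1 has three parts. We first give $H$ a small Gaussian component, and show that it makes the eigenvectors of about $L$ levels a uniformly random basis of their span. We then eliminate all other levels exactly, which replaces $V_a$ by a $T$-matrix. Finally we find the limit of the resulting determinant.

An event holds with high probability (w.h.p.) if its probability is at least $1-N^{-D}$ for every $D$ and large $N$. We write $X\prec X'$ if $|X|\le N^\epsilon X'$ w.h.p.\ for every $\epsilon>0$. We use three known results for the model (\ref{model}), all uniform in its constants.

(I) If $|z|\le C$ and $\im m(z)\ge c$, then $\|M(z)\|+\|M(z)^{-1}\|\le C'$ and $\im M(z)\ge c'$. Moreover $X\mapsto X-M(z)\mathcal S[X]M(z)$ has an inverse bounded by $C'$ for the norm $\|\cdot\|_2$ (Ref.~\cite{AEK}, Sec.~4).

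(II) If $\re z$ is in the bulk and $N^{-1+\epsilon}\le\im z\le1$, then for deterministic unit vectors $e,e'$ and deterministic matrices $X$,
\[
e^*\big(G(z)-M(z)\big)e'\prec(N\im z)^{-1/2},\qquad \big\langle X\big(G(z)-M(z)\big)\big\rangle\prec\|X\|/(N\im z).
\]
Also $\|H\|\le C$ w.h.p.\ (Ref.~\cite{EKS}, Theorem 2.2 and Corollary 2.3).

(III) At a fixed bulk energy the rescaled correlation functions of $H$ converge weakly to those of the Gaussian ensemble (Ref.~\cite{EKS}, Corollary 2.6). In particular $\Pi_N(0)$ converges in law to $\Pi$.

The flatness hypothesis of these references, $c\langle X\rangle\le\mathcal S[X]\le C\langle X\rangle$ for $X\ge0$, and their fullness hypothesis both follow from $\E h_\mu^2\asymp1/N$.

Differentiating Eq.~(\ref{mde}) along a path of data and using (I) gives
\begin{equation}
\|\dot M\|_2\le C\big\|\dot z-\dot H_0+\dot{\mathcal S}[M]\big\|_2,\qquad |\dot m|\le N^{-1/2}\|\dot M\|_2 .
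\label{stab}
\end{equation}
Hence the bulk condition persists for $z$ in a small fixed half disc about $0$, under a small change of the variances, and on adding $V_a$ to $H_0$. In the last case $M$ changes by $O(1)$ in $\|\cdot\|_2$, so $\mathcal S[M]$ changes by $O(N^{-1/2})$ in norm, by flatness. The new solution is therefore $(M^{-1}+V_a)^{-1}+O(N^{-1/2})$.

Let $W_s$ be a Brownian motion in $\cH_N$ whose coordinates have variance $2s/\beta N$. Fix a small $\delta>0$ and put $t=N^{-\delta}$. We introduce the Gaussian component by the four-moment method \cite{four}. By the moment matching lemma of that reference, there is a matrix $B$ of the form (\ref{model}), independent of $W$, with the following property. The coordinates of $H'=B+W_t$ have the same means, variances and third central moments as those of $H$, and fourth central moments within $Ct/N^2$.

Let $F$ be a smooth compactly supported function of finitely many of the quantities $g^a(\zeta)=\langle G^a(\zeta/N)\rangle$, $\im\zeta>0$. Apply (II) at height $N^{-1+\epsilon}$, and use the monotonicity of $\eta\im G^a_{ii}$ in the height $\eta$ together with the Ward identity. This shows that all entries of $G^a(\zeta/N)$ and of $N^{-1}G^a(\zeta/N)^2$ are $\prec1$. The same holds for each matrix with some coordinates taken from $H$ and the rest from $H'$. By a resolvent expansion it still holds when one coordinate is moved by at most $N^{-1/3}$.

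Thus $\partial_\mu^kF\prec1$. Replacing the coordinates one at a time, and expanding to fifth order, we obtain
\begin{equation}
\E F(H)-\E F(H')\prec t+N^{-1/2}.
\label{four}
\end{equation}
Here and below, exceptional events are removed from expectations by the bound $\|G(z)\|\le|\im z|^{-1}$. It is therefore enough to study $H=B+W_t$.

We now show that certain traces do not change when $W_t$ is added. We allow any $t$ between $N^{-\delta}$ and a small constant $t_0$. Put $\omega=tm$, $G_B^a=(B+V_a-\omega)^{-1}$ and $G_B=G_B^0$. Let $M_s(z)$ and $m_s(z)$ belong to $B+W_s$. The characteristic through $z$ at time $s$ is $z_{s'}=z+(s-s')m_s(z)$, $0\le s'\le s$. Since $\dot{\mathcal S}[X]=\langle X\rangle+1_{\beta=1}X^{\rm T}/N$, Eq.~(\ref{stab}) and Gronwall's inequality give
\begin{equation}
\|M_{s'}(z_{s'})-M_s(z)\|_2\le CN^{-1/2}.
\label{char}
\end{equation}

An admissible $V$ splits spectrally as $V'+V''$, with $\|V''\|\le N^{-1/10}$ and $\operatorname{rank}V'\le CN^{1/5}$. Apply the averaged bound in (II) to $V''$ and the vector bound to $V'$. This gives $\tr V[(B-z)^{-1}-M_0(z)]\prec N^{-1/10}/t$ for $|z-\omega|\le t/2$. With Eqs.~(\ref{stab}), (\ref{char}) and Cauchy's formula we find, w.h.p.,
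\begin{equation}
\tr VG_B=\tr VM+o(1),\qquad |\tr VG_B^2|\le C\sqrt N .
\label{one}
\end{equation}

Let $\mathcal A$ be a finite set of matrices in $\cH_N$, which may depend on $B$, such that w.h.p.\ $\|A\|_2\le C$ and $|\tr A\im G_B|\le C$ for $A\in\mathcal A$. By Eq.~(\ref{one}) we may and do include the $V_a$. Put $\eta_*=N^{-29/30}$. A \emph{chain} of length $k$ is
\[
X=\tr(G_1A_1\cdots G_kA_k),\qquad A_j\in\mathcal A,\quad G_j=G^{a_j}(\pm i\eta_j),\quad \eta_*\le\eta_j\le N^{-3/4},
\]
with $a_1=0$ if $k=1$. Let $X_B$ be obtained by replacing each $G_j$ with $G_B^{a_j}$ or its adjoint, according to the sign.

\medskip
\noindent\textbf{Lemma 1.} \emph{Let $\Gamma_a=(|H+V_a|+\eta_*)^{-1}$. For small $\delta$, w.h.p.,}
\begin{gather}
\|\Gamma_a^{1/2}A\Gamma_{a'}^{1/2}\|_2\le N^{2\delta}\qquad(A\in\mathcal A),\label{HS}\\
|X-X_B|\le N^{-1/60+C_k\delta}+1_{k=2}\,\frac{Ct}N\,|\tr A_1G_B^2|\,|\tr A_2G_B^2| .\label{flow}
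\end{gather}

\noindent\emph{Proof.} We use the method of characteristics \cite{charac}. Let $\kappa_s=\eta_*+t-s$, and define $\Gamma_a$ at time $s$ with $B+W_s$ and $\kappa_s$ in place of $H$ and $\eta_*$. Stop the process when one of the norms in Eq.~(\ref{HS}) reaches $\Lambda=N^{2\delta}$. At $s=0$ these norms are at most $C/t$. The estimates that follow hold w.h.p.\ before the stopping time, and a polynomial net makes them uniform in $s$ and $z$.

Within the small half disc, consider the cones $|z|+\kappa_s\le K\im z$ and their complex conjugates, with $K$ a large constant. Characteristics followed backwards stay in these cones. On them $|G^a(z)|\le C\Gamma_a\le C/\kappa_s$. Inserting factors $\Gamma_a^{\pm1/2}$ around each $A_j$, we see that $P=G_1A_1\cdots A_lG_{l+1}$ obeys
\begin{equation}
\|P\|_2\le C\Lambda^l/\kappa_s\quad(l\ge1),\qquad \|P\|_1\le C\Lambda^l/\kappa_s\quad(l\ge2).
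\label{holder}
\end{equation}
Along a characteristic with $dz=-\tilde m\,ds$, It\^o's formula reads
\begin{equation}
dG^a=-G^a\,dW\,G^a+\big(\langle G^a\rangle-\tilde m\big)(G^a)^2ds+1_{\beta=1}N^{-1}(G^a)^3ds .
\label{ito}
\end{equation}
By (II) and Eqs.~(\ref{stab}), (\ref{char}), $\langle G^a\rangle-\tilde m\prec(N\kappa_s)^{-1}+1_{a\ne0}N^{-1/2}$. By Eq.~(\ref{holder}), the martingale part of a chain has quadratic variation at most $C\int\Lambda^{2k}(N\kappa_s^2)^{-1}ds$. It is therefore $\prec\Lambda^k(N\eta_*)^{-1/2}=\Lambda^kN^{-1/60}$.

For $k=1$ we have $|\tr AG^2|+\kappa_s|\tr AG^3|\le C\Lambda\|G\|_2\le C\Lambda(N/\kappa_s)^{1/2}$. The integrated drift is then also $\prec\Lambda N^{-1/60}$. With $\psi(z)=\tr A(B-z)^{-1}$ we get, throughout the cone,
\begin{equation}
\tr AG(z)-\psi\big(z+sm_s(z)\big)\prec\Lambda N^{-1/60}.
\label{k1}
\end{equation}
The argument of $\psi$ has imaginary part at least $ct$. There $|\psi'|\le C\sqrt Nt^{-2}$ and $|\psi''|\le C\sqrt Nt^{-3}$.

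Next let $z,z'$ lie on characteristics that end at time $t$ at $\pm i\eta$ and $\pm i\eta'$, with $\eta_*\le\eta,\eta'\le c$. We claim that
\begin{equation}
|\tr G^a(z)AG^{a'}(z')|\le C(\ell_A+\Lambda^3/\kappa_s),
\label{ladder}
\end{equation}
where $\ell_A=\sqrt Nt^{-2}$ in general, and $\ell_A=|\psi'(\omega)|=|\tr AG_B^2|$ if $\eta,\eta'\le N^{-3/4}$. By $G^a=G-GV_aG^a$ and Eq.~(\ref{holder}), we may take $a=a'=0$. The trace is then a divided difference of $\tr AG$. The error in Eq.~(\ref{k1}) contributes at most $C/\kappa_s$ to it. For points on the same side of the real axis this follows from Cauchy's formula in a wider cone, and otherwise from $|z-z'|\ge c\kappa_s$.

For the main term, note that $z+sm_s(z)=\omega+O(\eta)$ in the upper half plane. If $z,z'$ are on the same side, the bounds on $\psi'$ and $\psi''$ give the claim. If they are on opposite sides, the numerator is at most $2|\im\psi(\omega)|+C\sqrt Nt^{-2}(\eta+\eta')$ and the denominator is at least $c(\kappa_s+\eta+\eta')$. Since $|\im\psi(\omega)|\le C$, the claim follows again.

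Now let $k\ge2$. The drift terms of Eq.~(\ref{ito}) contribute $\prec[(N\kappa_s)^{-1}+N^{-1/2}]\Lambda^k/\kappa_s$. The covariation of $G_i$ and $G_j$ contributes
\[
N^{-1}\big(\tr P\tr Q+1_{\beta=1}\tr PQ^{\rm T}\big),\qquad P=G_iA_i\cdots G_j,\quad Q=G_jA_j\cdots G_i .
\]
We bound a trace containing a single $A$ by Eq.~(\ref{ladder}), and all others by Eq.~(\ref{holder}). Both $P$ and $Q$ contain a single $A$ only when $k=2$. After integration, the chain has changed by at most
\[
N^{-1/60+C_k\delta}+1_{k=2}\,Ct\,\ell_{A_1}\ell_{A_2}/N .
\]

In particular, with the general $\ell_A$, all chains of length two stay below $CN^{3\delta}$. Let $z^{(j)}$ be the $O(\log N)$ characteristics ending at $i2^j\eta_*$, with $2^j\eta_*\le c$. Since the spectrum is bounded, $\Gamma_a\le C\sum_j\im G^a(z^{(j)})$ at each time. The squared norms in Eq.~(\ref{HS}) therefore stay below $CN^{3\delta}\log^2N<\Lambda^2$, and w.h.p.\ the process is never stopped.

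Finally, for $\eta_j\le N^{-3/4}$ the characteristics start within $CN^{-3/4}$ of $\omega$ or $\bar\omega$. Moving them to these points costs at most $N^{-1/4+C_k\delta}$. \hfill$\square$

\medskip
\noindent\textbf{Lemma 2.} \emph{Let the $A_j$ be admissible.}

\emph{(a) For Gaussian $H$ and $k\ge2$, w.h.p.\ $|X|\le C_k\prod_j\|A_j\|_2+o(1)$.}

\emph{(b) Up to $o(1)$, $\E_{\rm G}X$ does not depend on the $\eta_j$. For $k\ne2$ it is obtained by replacing $G^a(i\eta)$ with $(M^{-1}+V_a)^{-1}$, and $G^a(-i\eta)$ with the adjoint.}

\emph{(c) For $H=B+W_t$ with $t=N^{-\delta}$ and $\delta\le\delta_k$, we have $X-\E_{\rm G}X\to0$ in probability, uniformly in the $\eta_j$.}
\medskip

\noindent\emph{Proof.} A Gaussian $H$ has the form $B+W_t$ for every $t\le t_0$. Taking $t=t_0$ in Eq.~(\ref{flow}) proves (a). Now take $t=N^{-\delta}$. By Eqs.~(\ref{one}) and (\ref{flow}), $X=X_B+o(1)$ w.h.p., and $X_B$ does not involve the $\eta_j$. For $k=1$, Eq.~(\ref{one}) completes the proof.

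For $k\ge3$, split each $A_j$ as we split $V$. A term containing some $A_j''$ is at most $CN^{-1/10+k\delta}$, because two other factors can be estimated in $\|\cdot\|_2$. The remaining term involves the resolvents only through their compressions to a deterministic subspace of dimension $O(N^{1/5})$. By (II) and Eq.~(\ref{char}), these differ in norm from the asserted values by $\prec N^{1/5}(Nt)^{-1/2}$.

For $k=2$ and Gaussian $B$, the Poincar\'e inequality gives $\operatorname{Var}X_B\le N^{-1+C\delta}$. For general $B$, interpolate between its centered coordinates $\hat h_\mu$ and independent Gaussians $h_\mu^{\rm G}$ of the same variances, using $\sqrt\alpha\,\hat h_\mu+\sqrt{1-\alpha}\,h^{\rm G}_\mu$. Let $v_\mu^2$ be the sum of $\|A_jRe\|^2$ over $j$, over the two resolvents $R$ and their adjoints, and over the coordinate vectors $e$ that support $b_\mu$. Then $\sum_\mu v_\mu^2\le CN^{1+2\delta}$.

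Cut the trace at each inserted $b_\mu$. Each of $A_1,A_2$ is then adjacent to a vector $Re$, so $|\partial_\mu^lX_B|\le N^{C\delta}v_\mu^2$ for $1\le l\le3$. By the resolvent identity, moving the coordinate $\mu$ by at most $N^{-1/3}$ changes $v_\mu$ by a bounded factor. For $f$ smooth with bounded derivatives, the second order terms in $d\,\E f(X_B)/d\alpha$ cancel. The remainder is $\prec N^{-3/2+C\delta}\sum_\mu\E v_\mu^2\to0$. \hfill$\square$
\medskip

Substituting $T_a=V_a-V_aG^a(w)V_a$ expresses the trace of any word as a combination of chains. Length one occurs only through $\tr YV_a=\tr(V_a\im M)+o(1)$. Theorem 1(a) therefore follows from Lemma 2.

We turn to the levels near zero, with $t=N^{-\delta}$. Let $d_i=N\lambda_i(H)$, ordered by modulus, and let $u_i$ be the eigenvectors, with independent uniform signs or phases. Let $n$ be the number of $i$ with $|d_i|\le L$, and $P$ the projection onto the span of these $u_i$. By (II), $n\le CL$ w.h.p. Let $\mathcal F$ be generated by $B$, all the $d_i$, and the $u_i$ with $i>n$. Put
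\[
r_i(\zeta)=\frac1{d_i-\zeta},\qquad \sigma_N(\zeta)=\sum_ir_i(\zeta)-m .
\]

\noindent\textbf{Lemma 3.} \emph{(a) Given $\mathcal F$, the law of $(u_1,\dots,u_n)$ is w.h.p.\ within $o(1)$, in total variation, of the uniform law on orthonormal bases of the range of $P$.}

\emph{(b) On the upper half plane, $\sigma_N$ converges in law, jointly with $\Pi_N(0)$, to $\sigma(\zeta)=\lim_{y\to\infty}\sum_i[r_i(\zeta)-r_i(iy)]$. The sum runs over $\Pi$, and $\sigma(iy)\to0$ in probability as $y\to\infty$.}
\medskip

\noindent\emph{Proof.} Choose $b\in\mathbb R$ so that $\tr(B-b)\im G_B=0$. Since $\langle BG_B\rangle=1+\omega\langle G_B\rangle$ and $\langle G_B\rangle-m\prec1/Nt$, we have $b-2t\re m\prec1/N$. Include $A=(B-b)/\sqrt N$ in $\mathcal A$.

Given $B$, the density of $H$ is proportional to $\exp(-\beta N\|H-B\|_2^2/4t)$. Given $\mathcal F$, the density of the basis with respect to the uniform law is therefore proportional to
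\begin{equation}
\exp\Big(\frac\beta{2t}\sum_{i\le n}d_i\,u_i^*(B-b)u_i\Big).
\end{equation}
Since $P\le(2L/N)\Gamma_0$, Eq.~(\ref{HS}) gives $\|P(B-b)P\|\le2LN^{-1/2+2\delta}$. This bound does not involve the basis. For every basis the exponent is thus at most $CL^3N^{-1/2+3\delta}\to0$ in modulus, which proves (a).

For (b), fix $y\ge1$ and put $G=G(iy/N)$, $g=\langle G\rangle$. By (II), $\|\Gamma_0^{-1}(G-G(i\eta_*))\|_2\le C(N\eta_*)^{3/2}$. Eqs.~(\ref{HS}) and (\ref{flow}) then give, w.h.p.,
\[
\langle(B-b)G\rangle=1+(\omega-b)m+O(N^{-2/5}).
\]
Using $W_t=H-B$, we find that
\[
p:=(g-m)(g-\bar m)=g^2+t^{-1}\langle W_tG\rangle+O(N^{-1/4}).
\]
Multiply by $\bar p$ and integrate by parts in $W_t$. The term $g^2\bar p$ cancels, and we are left with
\[
\E|p|^2=-1_{\beta=1}\,\E\,\frac{\tr G^2}{N^2}\,\bar p-\frac4\beta\,\E\,\frac{\tr GG^{*2}}{N^3}\,(\bar g-\re m)+o(1).
\]
The two normalized traces are bounded by $|g|/y$ and $|g|/y^2$. Also $|p|\ge|g-m|$, since $\im(g-\bar m)\ge1$. For large $y$ it follows that $\limsup_N\E|\sigma_N(iy)|^2\le C/y^2$.

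The Herglotz functions $\sigma_N+i$ are therefore tight; compare Ref.~\cite{AW}. Any limit has measure $\Pi$, by (III), and tends to $i$ in probability at $i\infty$. Its Herglotz representation has no linear term, and this gives the stated formula. \hfill$\square$
\medskip

We next study determinants in a uniformly random basis. Let $O$ be Haar distributed on the orthogonal or unitary group of size $n$. For $r\in\mathbb C^n$ and $A\in\cH_n+i\cH_n$, put
\[
\|r\|_*=\|r\|_2+\Big|\sum_ir_i\Big|,\qquad \|A\|_*=\|A\|_2+|\tr A|,
\]
\[
\Delta(r,A)=\det\big(1+n\diag(r)\,O^*AO\big)=\sum_{k\ge0}\Delta_k(r,A),
\]
where $\Delta_k$ is homogeneous of degree $k$ in $r$.

\medskip
\noindent\textbf{Lemma 4.} \emph{There is an absolute constant $C_0$ such that}
\begin{equation}
\|\Delta_k(r,A)\|_{L^2}\le\big(C_0\|r\|_*\|A\|_*\big)^k .
\label{ek}
\end{equation}
\emph{Let $\mathcal K$ be a set of finitely supported sequences, totally bounded for $\|\cdot\|_*$, and let $R<\infty$. Then $\Delta$ is bounded and Lipschitz from $(\mathcal K\cap\mathbb C^n)\times\{\|A\|_*\le R\}$ to $L^2$, uniformly for large $n$.}
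\medskip

\noindent\emph{Proof.} Let $\|r\|_*\le1$, let $\pi$ be a uniform permutation, and put $\chi_I=\prod_{i\in I}r_{\pi(i)}$. Write $(n)_k$ for the falling factorial. If $|I|=|I'|=k$, $|I\cap I'|=j$ and $l=k-j$, then $\E\chi_I\bar\chi_{I'}$ equals $j!\,l!^2/(n)_{k+l}$ times the coefficient of $z_0^jz_1^lz_2^l$ in
\[
\prod_i\big(1+z_0|r_i|^2+z_1r_i+z_2\bar r_i\big).
\]
We have $|1+a+a'|\le\exp(2|a|+\re a'+|a'|^2)$. The product is therefore at most $e^{8k}$ when $|z_0|=k$ and $|z_1|=|z_2|=\sqrt k$, and the coefficient is at most $(e^8/k)^k$.

For given $I$ and $j$ there are $\binom kj\binom{n-k}l$ sets $I'$. Their number times $j!\,l!^2/(n)_{k+l}$ is $\binom nk^{-1}$. Summing over $j$ bounds the row sums of the Gram matrix of the $\chi_I$, and hence its norm, by $(e^9/k)^k\binom nk^{-1}$. Consequently, for any random array $(f_I)$ whose law is invariant under permutations,
\begin{equation}
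\E\Big|\sum_{|I|=k}f_I\prod_{i\in I}r_i\Big|^2\le\big(e^9\|r\|_*^2/k\big)^k\,\E|f_{\{1,\dots,k\}}|^2 .
\label{perm}
\end{equation}

Suppose first that $A$ is self-adjoint, so that we may take it diagonal. Apply Eq.~(\ref{perm}) to the principal minors of $nO^*AO$. Expand one such minor by the Cauchy--Binet formula, and apply Eq.~(\ref{perm}) again with the eigenvalues of $A$ in place of $r$. If $O_k$ is the $k\times k$ corner of $O$, this gives
\[
\E|\Delta_k|^2\le\big(e^9\|r\|_*\|A\|_*\,n/k\big)^{2k}\,\E|\det O_k|^4 .
\]
The first $k$ columns of $O$ have the law of $\Phi(\Phi^*\Phi)^{-1/2}$, with $\Phi$ a standard Gaussian $n\times k$ matrix, and this matrix is independent of $\Phi^*\Phi$. The determinant $\det\Phi^*\Phi$ is a product of independent variables $\chi^2_{\beta j}/\beta$, $n-k<j\le n$, whose second moments lie between $j^2$ and $3j^2$. Using this also for the top square block of $\Phi$, we get
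\[
\E|\det O_k|^4\le3^k\binom nk^{-2}\le3^k(k/n)^{2k}.
\]
This proves Eq.~(\ref{ek}) for self-adjoint $A$. In general, $\Delta_k(r,A/2)$ is a Fourier coefficient of $\alpha\mapsto\Delta_k(r,\re(e^{i\alpha}A))$, which costs a factor $2^k$.

Now let $\epsilon=1/(16C_0R)$. Then $\|\Delta\|_{L^2}\le2$ whenever $\|r\|_*\le4\epsilon$ and $\|A\|_*\le2R$. Let $r^0$ have $K$ nonzero entries, and let $\|r'\|_*\le3\epsilon$. The function $z\mapsto\Delta(zr^0+r',A)$ is a polynomial of degree at most $K$, bounded by $2$ in $L^2$ for $|z|\le\epsilon/\|r^0\|_*$. Its value at $z=1$ is thus bounded independently of $n$, $r'$ and $A$. By Cauchy's formula, $\Delta$ is Lipschitz for $\|r-r^0\|_*\le2\epsilon$ and $\|A\|_*\le R$. Finitely many balls of radius $\epsilon$ cover $\mathcal K$, and the lemma follows. \hfill$\square$
\medskip

Suppose that the traces of all words in matrices $A_a\in\cH_n+i\cH_n$ and their adjoints converge to $\tau$ as $n\to\infty$. Let $A'_l$ be their real and imaginary parts. Since $\Phi^*\Phi/n\to1$ for a fixed number of columns, the fixed corners of $nO^*A'_lO$ have the same limit as $\Phi^*A'_l\Phi$. The Laplace transform of the latter is
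\[
\det\Big(1-\frac2\beta\sum_lA'_l\otimes Q_l^{\rm T}\Big)^{-\beta/2},
\]
whose logarithm converges to Eq.~(\ref{Xi}) for small $Q_l$. So the corners of $nO^*A_aO$ converge jointly in law to those of $\Xi_a$.

The completion of the finitely supported sequences in $\|\cdot\|_*$ is $\mathcal B=\ell^2\oplus\mathbb C$, where the last coordinate records the sum. By Fatou's lemma, the bounds of Lemma 4 hold for $\det(1+\diag(r)\Xi_a)$. This determinant therefore extends to a holomorphic map $\Delta^a:\mathcal B\to L^2$. Approximation by finitely supported sequences now gives
\begin{equation}
r^{(n)}\to r\ \text{in }\mathcal B\quad\Longrightarrow\quad \Delta(r^{(n)},A_a)\to\Delta^a(r)\ \text{in law},
\label{conv}
\end{equation}
jointly in $a$ and in finitely many such sequences.

We can now prove Theorem 1(b). Eqs.~(\ref{four}) and (\ref{HS}), Lemma 2(c) and Lemma 3 provide countably many limit statements, each valid for all sufficiently small fixed $\delta$. By a diagonal choice we let $\delta\to0$ so slowly that all of them hold, with the bounds holding with probability tending to one. By Lemma 3(a) we may take the basis $(u_1,\dots,u_n)$ to be exactly uniform given $\mathcal F$. Limits and bounds in the next paragraphs are in probability.

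Put $v=NH/L$, so that $Y=(N/L)(1+v^2)^{-1}$, and let $\nu(f)=\pi^{-1}\int f(v)(1+v^2)^{-1}dv$. Let $f,f_j$ be continuous on $\mathbb R\cup\{\infty\}$ except for jumps at $\pm1$, and let each $K_j$ be some $\hT_a$ or $\hT_a^*$. We claim that
\begin{equation}
\langle f(v)Y\rangle\to\nu(f),\qquad \tr\prod_{j=1}^kf_j(v)K_j\to\tau(K_1\cdots K_k)\prod_j\nu(f_j)\quad(k\ge2).
\label{fact}
\end{equation}
The second limit also holds if one factor $f_j(v)Y$ between two $T$-matrices is replaced by $Y_*=\im G(i\eta_*)$, and its $\nu(f_j)$ by $1$.

To see this, first let each function be either $1$ or
\[
f^y(v)=iy-i+\frac{1-y^2}{v-iy},\qquad y\in\mathbb R\setminus\{0\}.
\]
Then $f^y(v)Y=G(yw)-G(w)$, while $\nu(f^y)$ is $0$ for $y>0$ and $-2i$ for $y<0$. The claim follows from (II) and Lemma 2, because chains depend only on the signs of the spectral parameters. These functions span a dense subspace of $C(\mathbb R\cup\{\infty\})$. The matrices $\hT_a$, $Y_*^{1/2}T_aY^{1/2}$ and $Y^{1/2}T_aY_*^{1/2}$ are bounded in $\|\cdot\|_2$, so the claim extends to continuous functions. Finally, if $|f|\le f'$ with $f'$ continuous, then
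\[
\|f(v)K_j\|_2^2\le\tr f'(v)^2K_jK_j^*\le C\nu(f'^2)+o(1),
\]
and likewise when $Y_*$ is present. This allows the jumps to be smoothed.

To eliminate the levels with $|d_i|>L$, define for bounded $\zeta$
\begin{equation}
R_\zeta=(1-P)\,G(\zeta/N)+\frac{i\pi N}{2L}\,P,\qquad T'_{a,\zeta}=V_a(1+R_\zeta V_a)^{-1}.
\end{equation}
These matrices are $\mathcal F$-measurable. We have $R_\zeta-G(w)=\varphi_\zeta Y$ with $\|\varphi_\zeta-\varphi(v)\|\le C/L$, where
\[
\varphi(v)=\frac1v-i\quad(|v|>1),\qquad \varphi(v)=\frac{i\pi}2(1+v^2)-v-i\quad(|v|\le1).
\]
The constant in $R_\zeta$ was chosen so that $\nu(\varphi)=0$. Eq.~(\ref{fact}) then gives
\[
\langle R_\zeta\rangle-m\to0,\qquad n/L\to2/\pi,\qquad \|\hT_a\varphi\hT_a\|_2\to0 .
\]
In particular $(\varphi_\zeta\hT_a)^2\to0$ in norm, so $1+\varphi_\zeta\hT_a$ has a bounded inverse. Thus $T'_{a,\zeta}$ exists, and $\hT'_{a,\zeta}=Y^{1/2}T'_{a,\zeta}Y^{1/2}=\hT_a(1+\varphi_\zeta\hT_a)^{-1}$ satisfies
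\begin{equation}
\|\hT'_{a,0}-\hT_a\|_2\to0,\qquad \|\hT'_{a,0}-\hT_a\|_1\le C,\qquad \|\hT'_{a,\zeta}-\hT'_{a,0}\|_1\le C/L .
\label{close}
\end{equation}
By H\"older's inequality and Eq.~(\ref{HS}),
\begin{equation}
\|\hT_a\|_1\le\|Y\Gamma_0^{-1}\|_2\,\|\Gamma_0^{1/2}T_a\Gamma_0^{1/2}\|_2\le CN^{4\delta}\sqrt L .
\label{trace}
\end{equation}

Write the basis as $UO$, where $U$ is an $\mathcal F$-measurable $N\times n$ isometry and $O$ is Haar distributed. Put $A_{a,\zeta}=(N/n)\,U^*T'_{a,\zeta}U$ and $\tilde r_i(\zeta)=r_i(\zeta)-i\pi/2L$ for $i\le n$. For $\beta=1$ the matrix $A_{a,\zeta}$ is complex symmetric, so Lemma 4 applies in both classes. We have the exact factorization
\begin{equation}
\frac{\det(H+V_a-\zeta/N)}{\det(H-\zeta/N)}=\det(1+R_0V_a)\;\det\big(1+(\varphi_\zeta-\varphi)\hT'_{a,0}\big)\;\Delta\big(\tilde r(\zeta),A_{a,\zeta}\big).
\label{factor}
\end{equation}
The first factor does not depend on $\zeta$. The second tends to $1$ locally uniformly, by Eqs.~(\ref{close}) and (\ref{trace}). In the third, $\|A_{a,\zeta}-A_{a,0}\|_*\to0$.

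We identify the traces of words in the $A_{a,0}$. We have $(N/n)P=(1+o(1))f(v)Y$ with $f=\frac\pi2(1+v^2)1_{|v|\le1}$ and $\nu(f)=1$. By Eqs.~(\ref{fact}) and (\ref{close}), traces of words of length at least two converge to $\tau$.

Words of length one need a separate argument. With $D=\varphi Y$ we have
\[
T'_{a,0}=T_a-T_aDT_a+T_aDT'_{a,0}DT_a .
\]
Take the trace against $Y_*$. The first term tends to $\tau(\hT_a)$ by Lemma 2. The other two tend to zero by Eqs.~(\ref{fact}) and (\ref{close}), since $\nu(\varphi)=0$. Also $Y_*(1-P)\le C(N\eta_*/L)Y$, so the levels outside the window contribute at most $CN^{1/30-1/20+4\delta}\to0$, by Eq.~(\ref{trace}).

The levels inside contribute $\Delta_1(\rho,A_{a,0})$, where $\rho_i=\im r_i(iN\eta_*)$ for $i\le n$. By (II), $\sum_i\rho_i\to1$ and $\|\rho\|_2\to0$. Apply Eq.~(\ref{ek}) to the traceless parts of $\rho$ and $A_{a,0}$. It shows that $\Delta_1(\rho,A_{a,0})-\tr A_{a,0}\sum_i\rho_i\to0$. Hence $\tr A_{a,0}\to\tau(\hT_a)$. This also establishes the existence of the $\Xi_a$.

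We now condition on $\mathcal F$. By Skorokhod's theorem we may treat Lemma 3(b), and the limits of $\mathcal F$-measurable quantities just found, as almost sure. Each $r_i(\zeta)$ converges. The squared norms $\sum_i|r_i(\zeta)|^2=\im(\sigma_N(\zeta)+i)/\im\zeta$ converge to the corresponding sum over $\Pi$, so the convergence holds in $\ell^2$. Moreover $\sum_i\tilde r_i(\zeta)=\sigma_N(\zeta)+m-\langle R_\zeta\rangle\to\sigma(\zeta)$.

Thus $\tilde r(\zeta)\to(r(\zeta),\sigma(\zeta))$ in $\mathcal B$, locally uniformly for $\im\zeta>0$. By Eq.~(\ref{conv}) and the $L^2$ bound of Lemma 4, the last factors in Eq.~(\ref{factor}) converge jointly in law, as holomorphic functions, to
\[
\xi_a(\zeta)=\Delta^a\big(r(\zeta),\sigma(\zeta)\big).
\]
As $y\to\infty$, $(r(iy),\sigma(iy))\to0$ in $\mathcal B$ in probability. This gives Eq.~(\ref{xi}), and also $\xi_a(iy)\to1$. By Hurwitz's theorem $\xi_a$ has no zeros in the upper half plane.

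Taking the logarithmic derivative of Eq.~(\ref{factor}), we conclude that $g^a-m$ converges in law to $\sigma-\xi_a'/\xi_a$, jointly in $a$. By Eq.~(\ref{four}) the same is true for the original $H$. Convergence of Herglotz functions implies vague convergence of their measures, so the point processes converge. The function $(r(\zeta),\sigma(\zeta))$ is holomorphic off the points of $\Pi$, and so is $\xi_a$. Comparing poles and residues shows that $\xi_a$ is meromorphic with divisor $\Pi_a-\Pi$.

Finally, (III) applied to each $H+V_a$ bounds all moments of the number of levels in a fixed interval. The joint correlation measures therefore converge too. This proves Theorem 1.

We pass to Theorem 2. The upper bound on $q_N$ is Lemma 2(a). For the lower bound take $H$ Gaussian, $t=t_0$, $V=V(x)$ and $Y_B=\im G_B$. Let $V^\perp$ be the component of $V$ orthogonal to $1,B,B^2$, and put $A=Y_B^{-1}V^\perp Y_B^{-1}$. Both $Y_B^{-1}$ and $Y_B^{-2}G_B^2$ are quadratic polynomials in $B$, so $\tr AY_B=\tr AG_B^2=0$. Lemma 1 gives, w.h.p.,
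\[
\tr(YAYV)=\|V^\perp\|_2^2+o(1),\qquad \tr(YAYA)\le C\|V^\perp\|_2^2+o(1).
\]
By the Cauchy--Schwarz inequality, $\tr(YVYV)\ge c\|V^\perp\|_2^2-o(1)$.

Now $\|[B,V]\|_2\le2\|B\|\,\|V^\perp\|_2$, and
\[
\E\|[B,V]\|_2^2\ge\frac cN\sum_\mu\|[b_\mu,V]\|_2^2=c\beta\,\|V-\langle V\rangle\|_2^2 .
\]
Admissibility gives $\|V\|_2\le C\|V-\langle V\rangle\|_2+o(1)$, and the lower bound follows.

Subtracting $\gamma_N(x)/N$ from $V(x)$ changes $\tau_N(\hT(x))$ by $-\gamma_N(x)+o(1)$, and the traces of longer words by $o(1)$. Indeed $\langle Y\rangle\to1$, and by the resolvent identity every other change is a chain of length at least two containing the matrix $1/N$. Such chains vanish by Lemma 2(a).

Suppose that $\max_a\|V_a\|\to0$. By Lemma 2(b), all chains of length at least three vanish. Words of length two then converge to the bilinear form $q(x,x')$, with or without adjoints. After the subtraction, $\tau(\hT(x))=-iq(x)$ by Eq.~(\ref{optical}). By Theorem 1, $(\hat\Pi_N(x^j))_j$ has a limit that depends only on $\beta$ and the Gram matrix $q(x^i,x^j)$.

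To identify this limit, let $\mathsf H_0,\dots,\mathsf H_k$ be jointly Gaussian matrices. Let their coordinates be centered, independent for different $\mu$, and have covariance $(2/\beta N)e^{-\theta_{ij}/2N}$, where $\theta_{ii}=0$. Then $\mathsf H_j=e^{-\theta_{0j}/2N}(\mathsf H_0+U_j)$ with the $U_j$ independent of $\mathsf H_0$. In probability,
\[
\|U_j\|\to0,\qquad \tr U_j\to0,\qquad \tr U_iU_j\to\tfrac12(\theta_{0i}+\theta_{0j}-\theta_{ij}).
\]
The prefactor does not affect the local limit at zero, and $m=i+O(1/N)$ for $\mathsf H_0$.

Let $F$ be $Y$ or $\re G(w)$, built from $\mathsf H_0$. By rotation invariance, $\E\tr(YUFU')$ is a constant multiple of $\tr UU'$ for traceless $U,U'$. Summing over an orthonormal basis shows that the constant is $\E\langle Y\rangle\langle F\rangle+o(1)$. This tends to $1$ in the first case and to $0$ in the second. So for $\mathsf H_0$ the form $q$ is $\lim\tr U_iU_j$, and the shifts $\gamma_N$ tend to zero.

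The local spectra of the $\mathsf H_j$ therefore have a joint limit $\mathcal L(\theta)$, determined by the array $\theta_{ij}$. By construction it is compatible with dropping any index. The choice $\theta_{ij}=|\theta_i-\theta_j|$ constructs $\mathcal D$. The choice $\theta_{ij}=q(x^i-x^j)$, with $x^0=0$, reproduces the Gram matrix $q(x^i,x^j)$. Thus
\begin{equation}
(\hat\Pi_N(x^j))_j\to\mathcal L\big(q(x^i-x^j)\big),\qquad (\mathcal D(\theta_j))_j\sim\mathcal L\big(|\theta_i-\theta_j|\big).
\label{LL}
\end{equation}
This proves the sufficiency in both parts of Theorem 2.

For the converse statements we look at level velocities. In the limit of Theorem 1, let $d_j$ be the smallest positive point of $\Pi$, and let $\mathfrak d$ be the signed distance from it to the nearest point of $\Pi_a$. Consider a family of such limits with $|\tau(\hT_a)|+\tau(\hT_a\hT_a^*)^{1/2}=O(\epsilon)$, $\epsilon\to0$.

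Take a small circle about $d_j$. By Eq.~(\ref{ek}), $\xi_a=1+\Delta_1^a+O(\epsilon^2)$ and $\Delta_1^a=O(\epsilon)$ uniformly on it, in probability. With probability tending to one, the circle therefore encloses exactly one point of $\Pi_a$, and
\begin{equation}
\mathfrak d=-\frac1{2\pi i}\oint\log\xi_a\,d\zeta=\re(\Xi_a)_{jj}+O(\epsilon^2).
\label{velocity}
\end{equation}
We used that $\Delta_1^a$ has residue $-(\Xi_a)_{jj}$ at $d_j$, and that $\mathfrak d$ is real. By Eq.~(\ref{Xi}), the $k$th cumulant of $\re(\Xi_a)_{jj}$ is
\[
(k-1)!\,(2/\beta)^{k-1}\,\tau\big((\re\hT_a)^k\big)=O(\epsilon^k).
\]
For the pair $(\mathcal D(0),\mathcal D(\epsilon^2\theta))$ it follows that $\mathfrak d/\epsilon$ converges to a centered Gaussian of variance $2\theta/\beta$.

Suppose now that $\|V_a\|\ge c$ along a subsequence. Since $\im M\ge c'$, we may assume that $\tr[(V_a\im M)^4]\to\kappa>0$. We may also assume that all word traces converge for each of the perturbations $\epsilon V_a$, $\epsilon=1,\frac12,\frac13,\dots$, with its shift $\gamma_N/N$ subtracted. By Lemma 2(a) and Eq.~(\ref{optical}), Eq.~(\ref{velocity}) applies to these limits.

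By Theorem 1(a), the fourth cumulant of $\re(\Xi_a)_{jj}/\epsilon$ tends to $6(2/\beta)^3\kappa>0$. All its moments stay bounded, so no limit of $\mathfrak d/\epsilon$ is Gaussian. The two-variable laws are therefore not all those of $\mathcal D$, and part (a) is proved.

For part (b), by Eq.~(\ref{LL}) it remains to show that the law of $(\mathcal D(0),\mathcal D(\theta))$ determines $\theta\ge0$. Let $\phi$ be a bounded continuous real function of a configuration. At finite $N$ the dynamics is reversible, so the autocorrelation of $\phi$ is the Laplace transform of a positive measure of bounded mass. Its limit $C_\phi(\theta)=\E\,\phi(\mathcal D(0))\phi(\mathcal D(\theta))$ is thus nonincreasing, and it is analytic for $\theta>0$ by Vitali's theorem.

If two different times gave the same law, every $C_\phi$ would be constant for $\theta>0$. By symmetry and polarization, the law of the pair would then be the same for all $\theta>0$. This is impossible, because $\mathfrak d/\sqrt\theta$ has a nondegenerate limit as $\theta\to0$. This completes the proof of Theorem 2.

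In particular, take three distinct points on a line along which $q$ does not vanish. Their squared distances are $\alpha^2$, $\alpha'^2$ and $(\alpha+\alpha')^2$, with $\alpha,\alpha'>0$, and none is the sum of the other two. No choice of three times satisfies Eq.~(\ref{orth}). The inequivalence noticed in Ref.~\cite{NS} therefore holds in the thermodynamic limit for every such triple. Along a path with mutually orthogonal steps, on the other hand, the spectra reproduce the Calogero--Sutherland correlations at any number of times.

To summarize, for the mean-field Hamiltonians (\ref{model}) we have determined the joint bulk level statistics under any finite family of admissible perturbations, in terms of their scattering matrices. The Gaussian average of Ref.~\cite{NS} is not needed for the equivalence with Dyson's Brownian motion. At two parameter values the exact condition is that the operator norms of the perturbations tend to zero; at more values the increments must also be orthogonal. We have not treated the symplectic class, perturbations that change the symmetry class, or disorder that is not of mean-field type, and we have not estimated the rate of convergence.

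\end{document}
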